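# The Price of Selective Accuracy in Shallow Dynamics Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficiently Accurate model learning uses constraints to make a model of limited size spend its capacity on an important region. This paper determines what that costs elsewhere when the model has one hidden layer. Suppose the unmodeled dynamics occupy a cube of side $r$ in a $d$-dimensional state-input space, and a network with $m$ neurons must remove a fixed fraction of the error there. Ignoring the constraint costs at most order $r^d$. With the squared loss, meeting it costs order $r/m$ until $m$ reaches $r^{-(d-1)}$. With the Euclidean norm loss and PReLU activations, it costs $r^{1+o(1)}m^{-(2d-2)/(2d-1)}$ until $m$ reaches $r^{-(d-1/2)}$. The dual value obeys the same laws, which also determine the size of the Lagrange multiplier. We further show that the largest share of its energy that a network can place in a convex region is of the order of its width times the region's surface area, capped at one. No bound on the weights is assumed.

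## I. Introduction

A planner rarely needs the same model accuracy everywhere. Friction matters most where a vehicle must stop, and aerodynamic disturbances matter most where it must land. Zhang, Paternain, and Ribeiro [1] encode such knowledge as constraints on the model error over chosen regions. Their motivation is that constraints let a model of finite capacity concentrate on the parts of the system that matter.

The theory of this approach bounds the duality gap by an approximation constant times the size of a Lagrange multiplier [1], [2], and bounds constraint violations in similar terms [3]. These bounds do not evaluate the multiplier, and they do not show the effect of the region or the architecture. They leave open a question about the motivation itself. *How well can a small model concentrate on a region, and how much accuracy does it lose elsewhere by doing so?*

We answer this for networks with one hidden layer. A neuron is constant along hyperplanes, so any correction it makes in a small region extends across the whole domain, where other neurons must cancel it. We find the best possible rate of cancellation. For the norm loss and the PReLU activation used in [1], the rate has a fractional exponent and is strictly worse than for smooth ridge functions.

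It is known that shallow networks cannot be exactly localized [4], [5]. The scale $m\approx r^{-(d-1)}$ is also familiar from tomography [6] and from $L^2$ lower bounds for ridge approximation [7]–[9]. Depth separations with unrestricted weights are known for heavy-tailed distributions [10] and, recently, for uniform distributions on cubes [11]. Those lower bounds say that the best approximation error is a sizable part of the target's norm. The quantity studied here is far larger than the target's norm, because the constraint excludes the zero model. To our knowledge, its order, the surface area law, and the threshold $r^{-(d-1/2)}$ are new.

Several tools are borrowed. Counting dimensions to limit ridge sums is standard [7]. Averaging over translations comes from inequalities for sparse exponential sums [12], [13]. Interpolation by a Blaschke product is in the tradition of Turán's power sum method [14]. The Radon transform description of a network follows [15], [16]. The matching constructions are phased arrays.

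Section II states the problem and Section III the results. Section IV proves the lower bounds on the loss, and Section V constructs models that attain them. Section VI concludes. Supporting lemmas are proved in the appendices.

## II. Selective Accuracy for a Localized Residual

Let $x\in\mathbb R^d$, $d\ge2$, collect the state and the input. Write $Q=[-\frac12,\frac12]^d$ and $\Omega=4Q$, and let $B_a$ be the ball of radius $a$ about the origin. The model $\phi:\mathbb R^d\to\mathbb R^q$ is fitted to the residual between the true dynamics and an analytic model.

**Assumption 1.** The point $x$ is uniform on $\Omega$ and transitions are noise free. The residual is $f_r(x)=f(x/r)$, where $f$ is bounded and measurable, vanishes outside $Q$, and is not zero almost everywhere.

The important region is $A=rQ$. For $p\in\{1,2\}$ define
$$J(\phi)=\mathbb E\|\phi-f_r\|^p,\qquad J_A(\phi)=\mathbb E\big[\|\phi-f_r\|^p\,\mathbb I_A\big],$$
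where the norm is Euclidean. The zero model has loss $E=J(0)$, a constant multiple of $r^d$. For $\eta\in(0,1)$ and a model class $\Phi$, the problem and its dual are
$$P^\star=\inf_{\phi\in\Phi}\{J(\phi):J_A(\phi)\le\eta E\},\tag{1}$$
$$D^\star=\sup_{\lambda\ge0}\ \inf_{\phi\in\Phi}\ J(\phi)+\lambda\big(J_A(\phi)-\eta E\big).\tag{2}$$
For $p=1$ this is the Selective Accuracy problem of [1, Example 1]. Its value over all functions is zero, so $D^\star$ equals the gap between the functional problem and the parameterized dual.

**Example 1 (Ridge sums).** The class $\Phi_m^{\rm ridge}$ consists of the sums $\sum_{j=1}^m g_j(\theta_j\cdot x)$ with unit vectors $\theta_j$ and continuous $g_j:\mathbb R\to\mathbb R^q$. It contains every network with one hidden layer of width $m$ and continuous activations.

**Example 2 (PReLU networks).** The class $\Phi_m^{\rm prelu}\subset\Phi_m^{\rm ridge}$ consists of the networks with one hidden layer of $m$ units $s\mapsto\max(s,0)+\alpha\min(s,0)$. Weights, biases, and slopes $\alpha$ are unrestricted.

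**Example 3 (Two hidden layers).** The function $(1-\sum_i|x_i|)_+$ is a ReLU network with two hidden layers. Combinations of its translates and dilates supported in $Q$ approximate $f$ in $L^p$. Rescaling gives a feasible network with $J\le\eta E$ whose size does not depend on $r$. With two hidden layers, as in the experiments of [1], a network of fixed size can therefore meet the constraint at no cost outside $A$.

## III. The Price of the Constraint

Throughout, set
$$\beta=\frac{2d-2}{2d-1}.$$

**Theorem 1.** *Let Assumption 1 hold. There are positive constants $m_0,c,C$, depending only on $d,f,\eta$, such that the following holds for all sufficiently small $r$.*

*(a) Let $p=2$ with either class, or $p=1$ with $\Phi_m^{\rm ridge}$. If $m_0\le m\le c\,r^{-(d-1)}$, then*
$$c\,\frac rm\le D^\star\le P^\star\le C\,\frac rm .$$

*(b) Let $p=1$ with $\Phi_m^{\rm prelu}$. If $m_0\le m\le c\,r^{-(d-1/2)}$, then*
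$$D^\star\le P^\star\le C\,r\,m^{-\beta}.$$
*Given $\epsilon\in(0,1)$, if also $r\le r_0(\epsilon,d,f,\eta)$ and $m\le r^{-(d-1/2)+\epsilon}$, then*
$$D^\star\ge r^{1+\epsilon}m^{-\beta}.$$

*Wherever both bounds apply, they also hold up to constants for $r^d\lambda^\star$, where $\lambda^\star$ is any maximizer in (2).*

*Proof.* See Sections IV and V. ∎

In case (a), the constraint multiplies the overall loss of the zero model by a factor of order $1/(mr^{d-1})$, and the multiplier has the same order. For a network of fixed size, both become unbounded as the region shrinks.

Part (b) shows that the activation matters for the norm loss, although it does not for the squared loss. Take $d=3$, as for the position, velocity, and input of a double integrator. Meeting the constraint with overall loss $O(E)$ takes order $r^{-2}$ PReLU neurons under the squared loss and $r^{-5/2+o(1)}$ under the norm loss. The exponent reflects the shape of the construction in Section V, which uses $L^{d-1}$ directions and $\sqrt L$ neurons in each.

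For the squared loss, the underlying inequality holds for arbitrary regions.

**Definition 1.** For a measurable $A\subset Q$, let
$$\kappa(\Phi,A)=\sup_{\phi\in\Phi}\frac{\int_A\|\phi\|^2}{\int_\Omega\|\phi\|^2},$$
where the supremum is over models that do not vanish identically on $\Omega$. Let $\mathcal H(A)$ be the infimum of $\sum_i s_i^{d-1}$ over countable covers of $A$ by axis-parallel cubes of sides $s_i$.

**Theorem 2.** *For every $m$ and $A$,*
$$\kappa(\Phi_m^{\rm ridge},A)\le d\,5^d\,m\,\mathcal H(A).$$
*If $A$ is convex with nonempty interior and $m\ge m_0(d)$, then for both classes*
$$\kappa(\Phi,A)\asymp\min\{1,\ m\cdot\operatorname{area}(\partial A)\},$$
*with constants that depend only on $d$.*

*Proof.* See Sections IV-A and V-C. ∎

The volume of a region thus does not decide whether a network can concentrate on it. A thin slab is easy and a small ball is hard.

## IV. Proof of the Lower Bounds

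The inequalities in parts A to C are proved for scalar models and then applied to each output coordinate. We write $e_\zeta(x)=e^{2\pi i\zeta\cdot x}$, $\hat g(\zeta)=\int g\,\bar e_\zeta$, and $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$. The constants $c,C$ never depend on $m$, $r$, or the model.

Fix $m$ directions, and let $V$ be the space of complex continuous ridge sums with those directions. It is invariant under translations. The next lemma says that every block of its Fourier coefficients has small rank.

**Lemma 1.** *Let $I=\zeta+\{0,\dots,n-1\}^d$ with $\zeta\in\mathbb R^d$. The map $\phi\mapsto(\langle\phi,e_l\rangle_{L^2(Q)})_{l\in I}$ has rank at most $dmn$ on $V$.*

*Proof.* See Appendix A. ∎

### A. Squared Loss

We show that, for $\phi\in V$ and integers $n\ge1$,
$$\int_{Q/n}|\phi|^2\le d\,(\pi/2)^{2d}\,m\,n^{1-d}\int_{3Q}|\phi|^2.\tag{3}$$

Let $\Pi$ be the orthogonal projection onto the closure of $V$ in $L^2(Q)$, and put $\Lambda(\zeta)=\|\Pi e_\zeta\|^2$. The functions $e_l$, $l\in I$, are orthonormal. Hence $\sum_{l\in I}\Lambda(l)$ is the squared Hilbert–Schmidt norm of a contraction of rank at most $dmn$. Integrating over the shifts of $I$ by a unit cube gives
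$$\int_{\zeta+nQ}\Lambda\le dmn\qquad\text{for all }\zeta.\tag{4}$$

Let $S=(1+1/n)Q$, and define the $L^2(Q)$-valued function $G(s)=\mathbb I_S(s)\,\phi(\cdot+s)$. Its values lie in the range of $\Pi$, and $\int\|G\|^2\le\int_{3Q}|\phi|^2$. The function $\psi=(\mathbb I_S*\mathbb I_Q)\phi$ equals $\phi$ on $Q/n$. By Fubini's theorem $\hat\psi(\zeta)=\langle\hat G(\zeta),e_\zeta\rangle$, so
$$|\hat\psi(\zeta)|^2\le\Lambda(\zeta)\,\|\hat G(\zeta)\|^2 .$$

Take $w(x)=\prod_i\operatorname{sinc}(nx_i)$, for which $\hat w=n^{-d}\mathbb I_{nQ}$. Cauchy–Schwarz and (4) give
$$|\widehat{w\psi}(\zeta)|^2\le n^{-2d}\,dmn\int_{\zeta+nQ}\|\hat G\|^2 .$$
By Plancherel's theorem, $\int|w\psi|^2\le dmn^{1-d}\int\|G\|^2$. Since $w\ge(2/\pi)^d$ on $Q/n$, this proves (3).

The part of $Q$ inside a cube of side $s\le1$ lies in a cube of side $1/n\le2s$ centered in $Q$. Applying (3) to each cube of a cover proves the first claim of Theorem 2, because $\pi^2/2<5$. Covers containing a larger cube give a trivial bound.

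### B. Norm Loss

For $p=1$ we bound the correlation of a model with a smooth bump.

**Lemma 2.** *Let $u$ be smooth and supported in $Q$, and put $u_r=u(\cdot/r)$. For small $r$ and $\epsilon\in(0,\frac12]$,*
$$\Big|\int u_r\phi\Big|\le C\,m\,r^{d-1}\,\|\phi\|_{L^1(\Omega)}\qquad(\phi\in\Phi_m^{\rm ridge}),\tag{5}$$
$$\Big|\int u_r\phi\Big|\le C_\epsilon\,m^\beta r^{d-1-\epsilon}\,\|\phi\|_{L^1(\Omega)}\qquad(\phi\in\Phi_m^{\rm prelu}).\tag{6}$$

*Proof of (5).* A smooth dyadic partition of $\hat u$ gives $u=\sum_{i\ge0}u^i$, where $u^i$ has spectrum in $B_{2^i}$ and $\|u^i\|_1\le C4^{-i}$. Let $\tilde\phi$ be the periodic extension of $\phi|_Q$, and set
$$T_i\phi(x)=\int u^i(z/r)\,\tilde\phi(x+z)\,dz .$$
Then $\|T_i\phi\|_{L^1(Q)}\le Cr^d4^{-i}\|\phi\|_{L^1(Q)}$. By Lemma 1, $T_iV$ is a space of trigonometric polynomials of dimension at most $Cm2^i/r$.

By Auerbach's lemma, this subspace of $L^1(Q)$ has a basis of unit vectors $b_{ij}$ whose coordinate functionals have norm one. For all $\phi\in V$ and $x\in Q/2$ it follows that
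$$\Big|\int u_r(z)\phi(x+z)\,dz\Big|\le M(x)\|\phi\|_{L^1(Q)},\qquad M=Cr^d\sum_{i,j}4^{-i}|b_{ij}| .$$
Since $\int_QM\le Cmr^{d-1}$, some $x_0\in Q/2$ has $M(x_0)\le Cmr^{d-1}$. Apply the inequality at $x_0$ to $\phi(\cdot-x_0)\in V$. ∎

### C. Norm Loss with PReLU Activations

We now prove (6). Write
$$\phi(x)=\text{affine}+\sum_{j=1}^m c_j|\theta_j\cdot x-s_j|,\qquad|\theta_j|=1 .$$
Call the points $\pm(\theta_j,s_j)\in S^{d-1}\times\mathbb R$ the *atoms*, and define
$$\mu(\Theta)=\sum_jc_j\big[\Theta(\theta_j,s_j)+\Theta(-\theta_j,-s_j)\big].$$
Let $\mathcal RH(\theta,s)$ be the integral of $H$ over the hyperplane $\theta\cdot x=s$. For $H\in C_c^\infty$ we have $\int\phi\,\Delta H=\mu(\mathcal RH)$.

The pairing depends only on the values of $\mathcal RH$ at the atoms. We will change it elsewhere so that $\Delta H$ becomes uniformly small. The next lemma supplies the modification, and the one after it controls error terms regardless of the size of the $c_j$.

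**Lemma 3.** *For real $z_1,\dots,z_n$ there is a function $F(z)=\sum_{l\ge1}F_le^{2\pi ilz}$, depending continuously on the $z_j$, with*
$$F(z_j)=1,\qquad|F_l|\le4e^{-l/n},\qquad\|F^{(i)}\|_\infty\le C_in^i\quad(i\ge0).$$

**Lemma 4.** *If $\Theta$ is smooth and supported in $\{|s|\le\frac14\}$, then*
$$|\mu(\Theta)|\le Cm^{15}\,\|\Theta\|_{C^{d+3}}\,\|\phi\|_{L^1(B_1)} .$$

*Proof.* See Appendix B for both lemmas. ∎

*1) Reduction to one scale.* Normalize $\|\phi\|_{L^1(\Omega)}=1$. Let $v$ range over a bounded set of Schwartz functions with spectrum in $\{\frac12\le|\zeta|\le2\}$. We claim that, for $0<\rho\le1$,
$$\Big|\int_{B_{1/6}}\phi(x)\,v(x/\rho)\,dx\Big|\le C_\epsilon\,m^\beta\rho^{d-1-\epsilon}.\tag{7}$$
A dyadic partition of $\hat u_r$ gives
$$u_r=u_{\rm low}+\sum_{\rho=1,\frac12,\frac14,\dots}\min\{1,(r/\rho)^d\}\,v_\rho(\cdot/\rho),$$
with $|u_{\rm low}|\le Cr^d$ and the $v_\rho$ in such a bounded set. For small $r$ the support of $u_r$ lies in $B_{1/6}$, so summing (7) proves (6).

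In proving (7), we may assume that $\rho$ is small and $m^\beta\rho^{d-1}\le1$, since otherwise it is trivial. Set
$$n=m^{1/(2d-1)},\qquad K=\rho^{-\epsilon/(2d)},\qquad\sigma=K\rho,\qquad\nu=K/\rho .$$
Then $m/n=n^{2d-2}=m^\beta$, $n\le\rho^{-1/2}$, and $K\le\rho^{-1/8}$.

*2) Changing the test function.* Call a quantity *negligible* if it is $O(\rho^N)$ for every $N$, uniformly in the model. Call a Schwartz function $H$ *confined* if $\sup_{|x|\ge1/6}|x|^N|\partial^\alpha H(x)|$ is negligible for all $N$ and $\alpha$.

Let $\tau(s)$ be a smooth cutoff equal to one on $|s|\le\frac15$ and supported in $|s|\le\frac14$. For confined $H$,
$$\int_{B_{1/6}}\phi\,\Delta H=\mu(\tau\mathcal RH)+\text{negligible}.\tag{8}$$
To see this, take a smooth $\chi$ equal to one on $B_{1/6}$ and supported in $B_{1/5}$. Then $\mu(\tau\mathcal R(\chi H))=\int\phi\,\Delta(\chi H)$, which differs negligibly from the left side. The function $\tau\mathcal R((1-\chi)H)$ has negligible $C^{d+3}$ norm, so Lemma 4 and $m\le\rho^{-d}$ dispose of it.

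Suppose $\Theta(\theta,s)$ is smooth and Schwartz in $s$, and that its Fourier transform $\hat\Theta(\theta,\xi)$ in $s$ is supported in $\xi\ge1/(2\rho)$. Define the Schwartz function $H_\Theta$ by $\hat H_\Theta(\xi\theta)=\hat\Theta(\theta,\xi)$ for $\xi>0$. The Fourier slice theorem and polar coordinates give
$$\mathcal RH_\Theta(\theta,s)=\Theta(\theta,s)+\Theta(-\theta,-s),$$
$$\Delta H_\Theta(x)=(2\pi i)^{1-d}\int_{S^{d-1}}(\partial_s^{d+1}\Theta)(\theta,\theta\cdot x)\,d\theta.\tag{9}$$

The Schwartz solution of $\Delta H=v(\cdot/\rho)$ is confined. It equals $H_\Psi$ for a function $\Psi$ with spectrum in $[1/(2\rho),2/\rho]$, and by scaling
$$|\partial_\theta^\alpha\partial_s^i\Psi|\le C\rho^{d+1-i}(1+|s|/\rho)^{-N}\quad\text{for all }\alpha,i,N.\tag{10}$$
By (8), it suffices to find $\Theta$ that agrees with $\Psi$ at the atoms, such that $H_\Theta$ is confined and
$$\sup_{B_{1/6}}|\Delta H_\Theta|\le C\sigma^{d-1}K^{d+1}m^\beta=C\rho^{d-1-\epsilon}m^\beta.\tag{11}$$

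*3) Sorting the directions.* Choose a maximal $\sigma$-separated set $\{\vartheta_k\}\subset S^{d-1}$. Take a partition of unity $\{\omega_k\}$ supported in the caps of radius $2\sigma$ about these points, with $|\partial^\alpha\omega_k|\le C\sigma^{-|\alpha|}$. Let $n_k$ count the atoms whose direction lies in cap $k$, so that $\sum_kn_k\le Cm$.

Discard the caps with $n_k=0$. Call a remaining cap *heavy* if $n_k>n$, and *light* otherwise. There are at most $Cm^\beta$ heavy caps, and $\sum_{\rm light}n_k^2\le Cnm$.

Put $\delta=1/(200\sqrt d)$. Fix a finite $\delta$-net $\{X_i\}$ of the sphere of radius $\frac1{10}$, and let $U_i=X_i+B_{3\delta}\subset B_{1/8}$. For each $i$ separately, start with all light caps and repeat the following step while it is possible:

> Select a point $x\in U_i$ for which the remaining caps with $|\vartheta_k\cdot x|\le\sigma$ have $\sum n_k^2>m^\beta$, and delete those caps.

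In total, at most $Cnm^{1-\beta}=Cn^2$ points are selected. Call a light cap *good* if it survives for some $i$ with $|\vartheta_k\cdot X_i|\le\delta$, and assign it to one such $i$. By construction,
$$\sum_{k\text{ assigned to }i}n_k^2\,\mathbb I\{|\vartheta_k\cdot x|\le\sigma\}\le m^\beta\qquad(x\in U_i).\tag{12}$$

Few light caps fail to be good. For such a cap, take an orthonormal basis $o_1,\dots,o_{d-1}$ of $\vartheta_k^\perp$, and net points within $\delta$ of each $o_j/10$. The cap was deleted for each of these net points. Hence there are selected points $x_1,\dots,x_{d-1}$ with
$$|x_j-o_j/10|\le4\delta,\qquad|\vartheta_k\cdot x_j|\le\sigma .$$
The matrix with columns $x_j$ has smallest singular value at least $0.08$. The tuple $(x_j)$ therefore determines $\vartheta_k$ up to sign and an error $O(\sigma)$, and so accounts for $O(1)$ caps. There are at most $Cn^{2(d-1)}=Cm^\beta$ tuples. Including the heavy caps, at most $Cm^\beta$ nonempty caps are not good.

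*4) The new test function.* For a nonempty cap that is not good, put $\Theta_k=\omega_k\Psi$.

For a cap assigned to $i$, the set $\vartheta_k^\perp\cap(X_i+B_{2\delta})$ contains a $(d-1)$-dimensional disc of radius $\delta$. For $X$ in this disc, apply Lemma 3 to the $n_k$ numbers $\nu(s-\theta\cdot X)$, where $(\theta,s)$ runs over the atoms in the cap. With the resulting function $F_{k,X}$, put
$$\Theta_{k,X}(\theta,s)=\omega_k(\theta)\,\Psi(\theta,s)\,F_{k,X}\big(\nu(s-\theta\cdot X)\big),$$
and let $\Theta_k$ be the average of $\Theta_{k,X}$ over the disc.

Then $\Theta=\sum_k\Theta_k$ agrees with $\Psi$ at every atom. Its spectrum lies in $\xi\ge1/(2\rho)$, because $F_{k,X}$ has only positive frequencies.

**Lemma 5.** *The function $H_{\omega_k\Psi}$ is confined and satisfies $|\Delta H_{\omega_k\Psi}|\le C\sigma^{d-1}$. The function $H=H_{\Theta_{k,X}}$ is confined, and on $B_{1/6}$, up to a negligible term,*
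$$|\Delta H(x)|\le C\sigma^{d-1}K^{d+1}\min\{n_k,|x-X|^{-1}\}^{d+1}\,\mathbb I\{x\in U_i,\ |\vartheta_k\cdot x|\le\sigma\}.$$

*Proof.* See Appendix C. ∎

The number of caps is polynomial in $1/\rho$, so negligible terms remain negligible after summation, and $H_\Theta$ is confined. The caps that are not good contribute at most $C\sigma^{d-1}m^\beta$ to (11). For a good cap, the average of $\min\{n_k,|x-X|^{-1}\}^{d+1}$ over the disc is at most $Cn_k^2$. By (12), the good caps contribute at most $C\sigma^{d-1}K^{d+1}m^\beta$. This proves (11), and with it (6). ∎

### D. Bound on the Dual Value

Let $\eta'=(1+\eta)/2$, and suppose $J_A(\phi)\le\eta'E$.

For $p=2$, the triangle inequality gives $\int_A\|\phi\|^2\ge cr^d$. For $p=1$, fix a smooth vector field $u$ supported in $Q$, with $\|u\|\le1$ and $\int u\cdot f>\eta'\int\|f\|$. Then $\int u_r\cdot\phi\ge cr^d$.

By (3), (5), and (6), the last with $\epsilon/2$ in place of $\epsilon$, we obtain $\mathbb E\|\phi\|^p\ge c\Gamma$. Here
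$$\Gamma=r/m\ \text{ in case (a)},\qquad\Gamma=r^{1+\epsilon/2}m^{-\beta}\ \text{ in case (b)}.$$
The ratio $\Gamma/E$ can be made as large as needed. In (a) this follows by shrinking the constant in the range of $m$. In (b) it follows from $\Gamma/r^d\ge r^{-\epsilon(\beta-1/2)}$. Hence $J(\phi)\ge c_1\Gamma$ for a constant $c_1>0$.

Take $\lambda=c_1\Gamma/(2E)$. The Lagrangian in (2) is at least $c_1\Gamma/2$ when $J_A(\phi)\le\eta'E$, and at least $(1-\eta)c_1\Gamma/4$ otherwise. Thus $D^\star\ge c\Gamma$, which gives both lower bounds on $D^\star$ in Theorem 1.

Evaluating the Lagrangian at $\phi=0$ gives $D^\star\le E(1+\lambda^\star)$. Therefore $r^d\lambda^\star\ge c\Gamma$ as well.

## V. Models That Attain the Bounds

### A. Construction

Use orthonormal coordinates $x=(t,y)\in\mathbb R^{d-1}\times\mathbb R$ with origin in $Q$. Then $\Omega$ lies in the cylinder $Z=\{|t|\le R\}$, where $R=3\sqrt d$. For positive integers $L_1,\dots,L_{d-1}$ with product $M$, define weights $w_j$ by
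$$\mathsf K(z)=\prod_{a=1}^{d-1}\Big(\frac1{L_a}\sum_{l=0}^{L_a-1}e^{-2\pi ilz_a}\Big)^4=\sum_jw_je^{-2\pi ij\cdot z}.$$
The weights are nonnegative, sum to one, and are supported on $0\le j_a<4L_a$. For fixed $\delta,T>0$, put
$$g^\sharp(s)=\sum_{l=0}^d(-1)^l\binom dl g(s-lT),\qquad\mathsf Bg(t,y)=\sum_jw_j\,g^\sharp(y/r-\delta\,j\cdot t).$$
Thus $\mathsf Bg$ is a sum of at most $4^{d-1}M$ ridge functions.

Its Fourier transform in the variable $y/r$ is
$$\hat g(\xi)\,(1-e^{-2\pi iT\xi})^d\,\mathsf K(\delta\xi t).$$
The modulus of the $a$-th factor of $\mathsf K$ has mean at most $1/L_a$ over a period, so
$$\int_{|t|\le R}|\mathsf K(\delta\xi t)|\,dt\le CM^{-1}(1+|\xi|^{-1})^{d-1}.$$
The factor $(1-e^{-2\pi iT\xi})^d$ cancels the singularity at zero. Since $|\mathsf K|\le1$, Plancherel's theorem and Fourier inversion give
$$\int_Z|\mathsf Bg|^2\le\frac{Cr}M\|g\|_2^2,\qquad\int_{|t|\le R}\sup_y|\mathsf Bg|\,dt\le\frac CM\|\hat g\|_1.\tag{13}$$

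Now suppose that $\hat g\in C_c^\infty(\mathbb R\setminus\{0\})$, and that $\delta R|\xi|\le\frac12$ on its support. For $|z|\le\frac12$, the average $L^{-1}\sum_{l<L}e^{-2\pi ilz}$ has modulus at most $C/(1+L|z|)$, and its derivative has modulus at most $2\pi L$. On the support of $\hat g$, both $\mathsf K(\delta\xi t)$ and its $\xi$-derivative are therefore bounded by $C\prod_a(1+L_a|t_a|)^{-2}$. Using $\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)$ for each $t$ gives
$$\int_Z|\mathsf Bg|\le Cr/M.\tag{14}$$

We also need piecewise linear versions of such a $g$. If $I_nh$ is the linear interpolant of $h\in C_c^\infty$ on $\mathbb Z/n$, then
$$\widehat{I_nh}(\xi)=\operatorname{sinc}^2(\xi/n)\sum_l\hat h(\xi-ln).$$
Since $\sum_l\operatorname{sinc}^2(s+l)=1$,
$$\|\widehat{I_nh}-\hat h\|_1\le2\int|\hat h(\xi)|\big(1-\operatorname{sinc}^2(\xi/n)\big)d\xi\le Cn^{-2}\int\xi^2|\hat h| .$$

Split $g$ by a smooth partition of unity into pieces supported in $[l-1,l+1]$, $l\in\mathbb Z$. Discard the pieces with $|l|>n$, and interpolate piece $l$ with mesh $1/\lceil n(1+|l|)^{-2}\rceil$. The pieces decay rapidly with all derivatives. Their interpolants therefore sum to a piecewise linear $g_n$, supported in $[-n-1,n+1]$, with $O(n)$ knots and
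$$\|g_n-g\|_\infty\le\|\hat g_n-\hat g\|_1\le Cn^{-2}.$$

The model $\mathsf Bg_n$ is a ReLU network with $O(nM)$ neurons. If all $L_a$ equal $L$ and $n\le L$, then within $Z$ it is supported in $|y|\le CLr$. By (13) and (14),
$$\int_Z|\mathsf Bg_n|\le\frac{Cr}M\Big(1+\frac L{n^2}\Big).\tag{15}$$

### B. Upper Bounds in Theorem 1

Finite sums of cosine waves with nonzero frequencies are dense in $L^p(Q)$. Each cosine profile is a locally uniform limit of real functions $g$ with $\hat g\in C_c^\infty(\mathbb R\setminus\{0\})$. Moreover, $g^\sharp\to g$ locally uniformly as $T\to\infty$.

We can therefore approximate $f$ in $L^p(Q)$, to any fixed tolerance, by a finite sum of terms $\mathbf v\,g^\sharp(\theta\cdot x)$ with $\mathbf v\in\mathbb R^q$. Replace each term by $\mathbf v\,\mathsf Bg$ or $\mathbf v\,\mathsf Bg_n$, taking $y=\theta\cdot x$ and all $L_a=L$. On $A$ we have $|t|\le\sqrt d\,r$, so
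$$\mathsf Bg=g^\sharp(y/r)+O(Lr),\qquad\mathsf Bg_n=g^\sharp(y/r)+O(Lr+n^{-2}).$$
If the tolerance and $Lr$ are small and $n$ is large, the resulting model satisfies $J_A(\phi)\le\eta E/2$. We make the following choices.

- For $p=2$, use $g_n$ with a fixed large $n$ and apply (13). This takes $O(L^{d-1})$ neurons.
- For $p=1$ and ridge sums, use $g$ and apply (14). This takes $O(L^{d-1})$ terms.
- For $p=1$ and PReLU networks, use $g_n$ with $n=\lceil\sqrt L\rceil$ and apply (15). This takes $O(L^{d-1/2})$ neurons.

In every case,
$$J(\phi)\le C(rL^{1-d}+r^d)\le CrL^{1-d}.$$
Take $L\asymp m^{1/(d-1)}$ in the first two cases and $L\asymp m^{2/(2d-1)}$ in the third. The stated ranges of $m$ ensure that $L$ is large and $Lr$ is small. This gives the upper bounds on $P^\star$, and $D^\star\le P^\star$ by weak duality.

The same model gives $0\le D^\star\le J(\phi)-\lambda^\star\eta E/2$, which is the upper bound on $\lambda^\star$. This completes the proof of Theorem 1.

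### C. Convex Regions

By John's theorem, a convex body $A$ contains a box with half-sides $a_1\ge\dots\ge a_d$ and lies in a dilate of that box by a factor depending only on $d$. Hence $\operatorname{area}(\partial A)\asymp a_1\cdots a_{d-1}$. Covering the dilate by cubes of side $a_{d-1}$ gives $\mathcal H(A)\le Ca_1\cdots a_{d-1}$. This proves the upper bound on $\kappa$.

For the lower bound, use the axes of the box as coordinates, with $y$ along the shortest side. Take $g(s)=(1-|s|)_+$, $T=2$, $r=a_d$, and $L_i\le\lceil1/a_i\rceil$. If $\delta$ is small in terms of $d$, then $\delta|j\cdot t|\le\frac14$ on the box. Thus $\mathsf Bg\ge\frac12$ on the part of the box where $|y|\le r/4$. By (13),
$$\frac{\int_A|\mathsf Bg|^2}{\int_\Omega|\mathsf Bg|^2}\ge cM\,a_1\cdots a_{d-1}.$$
The network has $O(M)$ neurons. By raising the $L_i$ one step at a time, $M$ can be brought within a factor of two of any number between $1$ and $\prod_i\lceil1/a_i\rceil$. This completes the proof of Theorem 2.

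## VI. Conclusion

A constraint can force a shallow model to fit a small region, but the model then makes errors elsewhere that far exceed those it removes. We have determined the order of these errors, of the dual value, and of the multiplier. A second hidden layer of fixed size removes the effect.

The bounds match up to constants except in Theorem 1(b), where they differ by a factor $r^\epsilon$. The results concern exact expectations and noise-free transitions. We have not proved an analogue of Theorem 2 for the norm loss.

## Appendix A: Proof of Lemma 1

Write $I=I_1\times\dots\times I_d$. For $\phi=e_{\xi\theta}$, the coefficient with index $l$ is $\prod_a\operatorname{sinc}(\xi\theta_a-l_a)$. The function
$$h_a(z)=\frac{\sin\pi(z-\zeta_a)}{\pi\prod_{l'\in I_a}(z-l')}$$
is entire, and
$$\operatorname{sinc}(z-l_a)=\pm h_a(z)\prod_{l'\in I_a\setminus\{l_a\}}(z-l'),$$
with a sign that does not depend on $z$.

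The coefficient vector is thus the scalar $\prod_ah_a(\xi\theta_a)$ times a vector polynomial in $\xi$ of degree at most $d(n-1)$. For fixed $\theta$, these vectors span a space of dimension at most $dn$. Exponentials span a dense subspace of the continuous functions on an interval, so this space contains the coefficient vector of every $g(\theta\cdot x)$. Summing over the $m$ directions proves the lemma. ∎

## Appendix B: Proofs of Lemmas 3 and 4

### A. Lemma 3

With $w=e^{2\pi iz}$ and $w_j=e^{2\pi iz_j}$, take
$$F=1-\prod_{j=1}^n\frac{1-\bar w_jw}{1-e^{-2/n}\bar w_jw}.$$
This function is holomorphic for $|w|<e^{2/n}$, vanishes at $w=0$, and equals one at each $w_j$. On $|w|=e^{1/n}$, each factor has modulus $e^{1/n}$. Hence $|F|\le1+e<4$ on that disc. Cauchy's estimates in $w$ bound the coefficients, and those in $z$ bound the derivatives. ∎

### B. Lemma 4

After a partition of unity and a rotation, we may assume that $\Theta$ is supported where $\theta$ is close to the last coordinate vector. Write $x=(t,y)$.

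Consider the neurons whose hyperplanes are graphs $y=\mathbf p_j\cdot(1,t)$, with $\mathbf p_j\in\mathbb R^d$. The other neurons do not depend on $y$. Then
$$\partial_y^2\phi(t,\cdot)=\sum_j\gamma_j\,\delta_{\mathbf p_j\cdot(1,t)},\qquad\gamma_j=2c_j|\theta_{j,d}| .$$
Also $\mu(\Theta)=\sum_j\gamma_j\tilde\Theta(\mathbf p_j)$, where $\tilde\Theta$ is $\Theta/(2\theta_d)$ expressed in the coordinates $\mathbf p$. This function is supported in $|\mathbf p|\le0.3$ and has $C^{d+3}$ norm at most $C\|\Theta\|_{C^{d+3}}$.

Choose an open subinterval of $[0.3,0.4]$, of length $0.1/(m+1)$, that contains no $|\mathbf p_j|$. Call $j$ *inner* if $|\mathbf p_j|$ lies below this interval, and *outer* otherwise. Put
$$S(\zeta)=\sum_{j\ \rm inner}\gamma_je^{2\pi i\zeta\cdot\mathbf p_j},\qquad S_*=\sup_\zeta\frac{|S(\zeta)|}{(1+|\zeta|)^2}<\infty .$$
By Fourier inversion, it suffices to show that $S_*\le Cm^{15}\|\phi\|_{L^1(B_1)}$.

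Let $0<h\le0.05$. Call a point $t$ with $|t|\le\frac12$ *bad* if some inner knot $\mathbf p_i\cdot(1,t)$ lies within $h$ of an outer knot $\mathbf p_j\cdot(1,t)$. Since $|\mathbf p_i-\mathbf p_j|\ge c/m$, each pair does so on a set of measure at most $Cmh$. The bad set therefore has measure at most $Cm^3h$.

Inner knots lie in $[-0.45,0.45]$. If $t$ is not bad, there is a smooth cutoff at scale $h$, supported in $|y|\le\frac12$, equal to one at the inner knots and zero at the outer knots. Testing $\partial_y^2\phi$ against this cutoff times $e^{2\pi i\xi y}$ gives
$$|S(\xi(1,t))|\le C(h^{-1}+|\xi|)^2\int_{|y|\le1/2}|\phi(t,y)|\,dy.\tag{16}$$

Fix $\zeta$, and let $T=10(1+|\zeta|)$ and $|t|\le\frac14$. Lemma 3, applied to the numbers $T\,\mathbf p_j\cdot(1,t)$ with $j$ inner, yields
$$|S(\zeta)|\le4\sum_{l\ge1}e^{-l/m}\,\big|S\big(\zeta+lT(1,t)\big)\big| .$$
Write $\zeta+lT(1,t)=\xi_l(1,t_l)$. Then $0.9lT\le\xi_l\le1.1lT$ and $|t_l|<\frac12$. The map $t\mapsto t_l$ is affine, with Jacobian bounded above and below.

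Average over $t$, using (16) when $t_l$ is not bad and the definition of $S_*$ when it is. Since $\sum_ll^2e^{-l/m}\le Cm^3$, we obtain
$$S_*\le Cm^3\big(h^{-2}\|\phi\|_{L^1(B_1)}+m^3h\,S_*\big).$$
Taking $h=cm^{-6}$ with $c$ small absorbs the last term and proves the lemma. ∎

## Appendix C: Proof of Lemma 5

### A. Decay

The transform of $H_{\omega_k\Psi}$ is $\omega_k(\zeta/|\zeta|)\hat H_\Psi(\zeta)$, which is supported where $|\zeta|\asymp1/\rho$. Each derivative in $\zeta$ gains a factor $\rho/\sigma=1/K$. Since $K$ is a fixed negative power of $\rho$, repeated integration by parts shows that $H_{\omega_k\Psi}$ is confined.

For $H=H_{\Theta_{k,X}}$, expanding $F_{k,X}$ gives
$$\hat H(\zeta)\,e^{2\pi i\zeta\cdot X}=\sum_{l\ge1}F_l\;b\Big(\frac\zeta{|\zeta|},\,|\zeta|-l\nu\Big),$$
$$b(\theta,\xi)=\omega_k(\theta)\,\hat\Psi(\theta,\xi)\,e^{2\pi i\xi\,\theta\cdot X}.$$
On the support of $b$ we have $\xi\asymp1/\rho$, and $|\theta\cdot X|\le\sigma$ because $X\perp\vartheta_k$. Therefore
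$$|\partial_\theta^\alpha\partial_\xi^jb|\le C\rho^{-|\alpha|}\sigma^j .$$

The $l$-th term is supported where $l\nu\le|\zeta|\le3l\nu$. Each derivative in $\zeta$ thus gains a factor $\max\{1/(\rho\nu),\sigma\}=1/K$. Integration by parts yields, for every $N$,
$$|x-X|^N|\partial^\alpha H(x)|\le CK^{-N}\sum_le^{-l/n_k}(l\nu)^{d+|\alpha|}\le CK^{-N}(n\nu)^{d+|\alpha|+1}.$$
Outside $U_i$ we have $|x-X|\ge\delta$. Hence $H$ is confined, and $\Delta H$ is negligible outside $U_i$.

### B. Size

A cap has measure $O(\sigma^{d-1})$, so (9) and (10) give $|\Delta H_{\omega_k\Psi}|\le C\sigma^{d-1}$.

For $H=H_{\Theta_{k,X}}$ and $x\in B_{1/6}$, formula (9) and Leibniz's rule express $\Delta H(x)$ as a fixed linear combination of the integrals
$$Y_j=\nu^j\int a_j(\theta)\,F_{k,X}^{(j)}\big(\nu\,\theta\cdot(x-X)\big)\,d\theta,\qquad0\le j\le d+1,$$
where $a_j(\theta)=\omega_k(\theta)\,(\partial_s^{d+1-j}\Psi)(\theta,\theta\cdot x)$. By (10), $|\partial^\alpha a_j|\le C\rho^{j-|\alpha|}$.

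If $|\vartheta_k\cdot x|>\sigma$, then $|\theta\cdot x|\ge K\rho/2$ on the cap, and (10) makes $Y_j$ negligible.

Suppose instead that $|\vartheta_k\cdot x|\le\sigma$. Lemma 3 gives
$$|Y_j|\le C\sigma^{d-1}(Kn_k)^j .$$
If also $|x-X|\ge1/n_k$, put $o=(x-X)/|x-X|$. On the cap,
$$|\theta\cdot o|\le2\sigma n\le2K\rho^{1/2}\le\tfrac12 ,$$
so the spherical gradient of $\theta\mapsto\theta\cdot o$ has length at least $\frac12$. Integrating by parts $j$ times along this gradient removes all derivatives from $F_{k,X}$. This leaves
$$|Y_j|\le C|x-X|^{-j}\,\sigma^{d-1}\,\|a_j\|_{C^j}\le C\sigma^{d-1}|x-X|^{-j}.$$
Since $j\le d+1$ and $|x-X|\le1$, the two bounds on $Y_j$ prove the lemma. ∎
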